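\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title[A sharp bound for algebraic Riccati equations]{A sharp nonsingularity bound for algebraic Riccati equations associated with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an algebraic Riccati equation associated with an $M$-matrix $K$ and its dual have minimal nonnegative solutions $\Phi$ and $\Psi$. With no other assumption on $K$, we bound the spectral radius of $\Phi\Psi$ in terms of two parameters of the irreducible diagonal blocks of $K$. The bound does not depend on the size of $K$ and is best possible in these parameters. We show that $I-\Phi\Psi$ is nonsingular exactly when no block is singular with zero drift, and that otherwise its zero eigenvalue is semisimple, with multiplicity equal to the number of such blocks. When there is no such block, the alternating-directional doubling algorithm with the usual parameters converges quadratically.
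\end{abstract}

\maketitle

\section{Introduction}

We study the algebraic Riccati equation
\begin{equation}\label{nare}
XCX-XD-AX+B=0
\end{equation}
and its dual
\begin{equation}\label{dual}
YBY-YA-DY+C=0.
\end{equation}
The unknowns $X$ and $Y$ are $m\times n$ and $n\times m$, and the real coefficients are the blocks of an $M$-matrix
$$
K=\begin{bmatrix} D&-C\\ -B&A\end{bmatrix}.
$$
The basic theory is due to Guo, who treated nonsingular and irreducible singular $K$ in \cite{guo01} and a class of reducible singular $K$ in \cite{guo13}.

Inequalities between matrices are entrywise, $\rho(\cdot)$ denotes the spectral radius, and $\|\cdot\|$ denotes the $2$-norm. A $Z$-matrix is a real square matrix with no positive entry off the diagonal. An $M$-matrix is a matrix $sI-N$ with $N\ge0$ and $s\ge\rho(N)$; equivalently, it is a $Z$-matrix with spectrum in the closed right half plane. As in \cite{guo13}, $K$ is called regular if $Kx\ge0$ for some $x>0$. We write $\Phi$ and $\Psi$ for the minimal nonnegative solutions of \eqref{nare} and \eqref{dual}. They exist when $K$ is regular \cite{guo13}, but regularity is not necessary. We put
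$$
R=D-C\Phi,\qquad S=A-B\Psi,\qquad J={\rm diag}(I_n,-I_m),
$$
and we split a vector $x\in\mathbb R^{n+m}$ into parts $x_1\in\mathbb R^n$ and $x_2\in\mathbb R^m$.

If $K$ is irreducible, its smallest real eigenvalue $\tau\ge 0$ has positive left and right eigenvectors $u$ and $v$, which we normalize by $u^Tv=1$. When $\tau=0$, the number
$$
\mu=u_1^Tv_1-u_2^Tv_2
$$
is the \emph{drift} of $K$. We shall use the following facts; see \cite{guo01} and \cite[Corollaries 3 and 7, Lemma 9, Theorem 10]{guo13}.

\begin{thm}\label{known}
Let $K$ be an irreducible $M$-matrix. Then $\Phi$ and $\Psi$ exist, $R$, $S$ and $A-\Phi C$ are $M$-matrices, and the last two have the same eigenvalues. If $K$ is nonsingular, so are $R$ and $S$. If $K$ is singular, then
$$
\Phi v_1\le v_2,\quad \Psi v_2\le v_1,\quad u_2^T\Phi\le u_1^T,\quad u_1^T\Psi\le u_2^T,
$$
and the following hold.
\begin{itemize}
\item[(a)] $R$ is singular if and only if $\mu\ge0$. In that case $\Phi v_1=v_2$ and $u_1^T\Psi=u_2^T$.
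\item[(b)] $S$ is singular if and only if $\mu\le0$. In that case $\Psi v_2=v_1$ and $u_2^T\Phi=u_1^T$.
\end{itemize}
\end{thm}

Doubling algorithms \cite{glx06,wwl12} invert matrices that tend to $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$. For irreducible singular $K$ with $\mu\ne0$, these limits are nonsingular \cite{gim07}. Lu and Guo \cite[Theorem 2]{lg15} settled a conjecture of \cite{guo13} by proving nonsingularity under three hypotheses: $K$ is regular, its null space is one-dimensional, and its left and right null vectors satisfy $u_1^Tv_1\ne u_2^Tv_2$. See also \cite{gl16} for the regular case. The theorem of Lu and Guo does not say how far the two matrices are from being singular.

Our estimate of this distance uses two parameters. Let $K$ be irreducible, with $m,n\ge1$. Let $\Delta={\rm diag}(\Delta_1,\Delta_2)$ be the positive diagonal matrix with $\Delta^2v=u$, and put
$$
\widehat K=\Delta K\Delta^{-1},\qquad z=\Delta v .
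$$
For a Markov chain this is the familiar scaling by the square root of the stationary distribution. We have $\|z\|=1$ and $\widehat Kz=\widehat K^Tz=\tau z$, and $\mu=z^TJz$ if $K$ is singular. Set
$$
\delta=|\mu|,\quad P=I-zz^T\quad\mbox{if $K$ is singular};\qquad
\delta=1,\quad P=I\quad\mbox{otherwise},
$$
and define
\begin{equation}\label{chi}
\chi=\Bigl(1-\min_{t\ge0}\|P-t\widehat K\|^2\Bigr)^{1/2}.
\end{equation}
This is Gustafson's cosine, or first antieigenvalue \cite{gus94}, of $\widehat K$ restricted to its range; we use only the definition \eqref{chi}. Lemma \ref{lchi} will show that $0<\chi\le1$. If $K$ is symmetric, then $\chi=2\sqrt\kappa/(1+\kappa)$, where $\kappa$ is the ratio of its largest and smallest positive eigenvalues. Finally, let
$$
\theta(\delta,\chi)=\frac{2\delta\chi}{(1-\delta)\chi+\sqrt{(1-\delta)^2\chi^2+4\delta}},
$$
which is the nonnegative root of
\begin{equation}\label{quad}
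\theta^2=\chi^2\bigl(\delta-(1-\delta)\theta\bigr).
\end{equation}
It vanishes only for $\delta=0$. For $\delta>0$, these two formulas give
\begin{equation}\label{order}
\theta\le\min\{\delta,\chi\sqrt\delta\},\qquad
\frac1\theta\le\frac{1-\delta}{\delta}+\frac1{\chi\sqrt\delta}.
\end{equation}
So $\theta$ is within a factor $2$ of $\min\{\delta,\chi\sqrt\delta\}$.

In this note we show that $(1-\theta)/(1+\theta)$ is the best upper bound for $\rho(\Phi\Psi)$ in terms of $\delta$ and $\chi$. For symmetric positive definite $K$ the bound reads $\|\Phi\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which follows from work of Slapni\v car and Veseli\'c \cite{sv99}. To our knowledge it is new for singular $K$, even in the irreducible case. Applying it to the diagonal blocks of a reducible $K$, we replace the three hypotheses of Lu and Guo by one condition that is necessary and sufficient whenever $\Phi$ and $\Psi$ exist.

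\section{The result}

Let $K$ be any $M$-matrix. We call $1,\dots,n$ the $D$-indices and $n+1,\dots,n+m$ the $A$-indices, and use these labels for the rows and columns of $A,B,C,D,\Phi,\Psi$. The graph of $K$ has an edge $p\to q$ when $p\neq q$ and $k_{pq}<0$. Its strongly connected components are called classes. We write $i\preceq j$ if $i=j$ or some path leads from class $i$ to class $j$. This is a partial order.

The classes partition our matrices into blocks $A_{ij},B_{ij},\dots$, some of which may be empty. The irreducible diagonal blocks in the Frobenius normal form of $K$ are the $M$-matrices
$$
K_i=\begin{bmatrix}D_{ii}&-C_{ii}\\-B_{ii}&A_{ii}\end{bmatrix},
$$
where a $1\times1$ zero matrix counts as irreducible. A singular $K_i$ has a drift $\mu_i$, and we call it \emph{critical} if $\mu_i=0$. We call $K_i$ \emph{mixed} if class $i$ has indices of both kinds. A mixed block has parameters $\delta_i$ and $\chi_i$. A singular block that is not mixed has drift $\pm1$. Theorem \ref{known} holds trivially for blocks that are not mixed, if an empty square matrix is regarded as nonsingular with spectral radius $0$.

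\begin{thm}\label{main}
Let $K$ be an $M$-matrix for which \eqref{nare} and \eqref{dual} have nonnegative solutions. Then $\Phi$ and $\Psi$ exist and have the following properties.
\begin{itemize}
\item[(i)] Let $\theta$ be the minimum of $\theta(\delta_i,\chi_i)$ over the mixed blocks, or $\theta=1$ if there are none. Then
\begin{equation}\label{bound}
\rho(\Phi\Psi)\le\frac{1-\theta}{1+\theta}.
\end{equation}
\item[(ii)] $I_m-\Phi\Psi$ and $I_n-\Psi\Phi$ are $M$-matrices, and they are nonsingular if and only if $K$ has no critical block. If $K$ has $c\ge1$ critical blocks, then $1$ is a semisimple eigenvalue of multiplicity $c$ of both $\Phi\Psi$ and $\Psi\Phi$, and their other eigenvalues have modulus less than $1$.
\end{itemize}
Moreover, for any $\delta,\chi\in(0,1]$, not both equal to $1$, equality holds in \eqref{bound} for some irreducible symmetric $M$-matrix of order at most $3$ with parameters $\delta$ and $\chi$.
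\end{thm}

We treat irreducible matrices first, beginning with the properties of $\chi$.

\begin{lem}\label{lchi}
Let $K$ be an irreducible $M$-matrix with $m,n\ge1$. Let $s$ be its largest diagonal entry and $\gamma$ the smallest positive eigenvalue of $(\widehat K+\widehat K^T)/2$. Then $\chi\ge\sqrt{\gamma/(2s)}>0$, and
\begin{equation}\label{angle}
y^T\widehat Ky\ge\chi\,\|Py\|\,\|\widehat Ky\|\qquad(y\in\mathbb R^{n+m}).
\end{equation}
\end{lem}

\begin{proof}
The matrix $(\widehat K+\widehat K^T)/2$ is an irreducible symmetric $Z$-matrix with the positive eigenvector $z$. So $\tau$ is its smallest eigenvalue and is simple. Hence $w^T\widehat Kw\ge\gamma\|w\|^2$ whenever $w=Pw$.

The matrix $N=sI-\widehat K$ is nonnegative and $N^TNz=(s-\tau)^2z$, so $\|N\|=s-\tau\le s$. Expanding $\|Nw\|^2\le s^2\|w\|^2$ gives $\|\widehat Kw\|^2\le2s\,w^T\widehat Kw$. Thus, for $w=Pw$,
$$
\Bigl\|w-\frac1{2s}\widehat Kw\Bigr\|^2\le\|w\|^2-\frac1{2s}w^T\widehat Kw\le\Bigl(1-\frac\gamma{2s}\Bigr)\|w\|^2 .
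$$
Since $\widehat K=P\widehat KP$, this proves $\chi^2\ge\gamma/(2s)$.

In particular, the minimum in \eqref{chi} is attained at some $t>0$. For $w=Py$ we have $\|w-t\widehat Kw\|^2\le(1-\chi^2)\|w\|^2$, and so
$$
2t\,w^T\widehat Kw\ge\chi^2\|w\|^2+t^2\|\widehat Kw\|^2\ge2t\chi\|w\|\,\|\widehat Kw\|.
$$
As $\widehat Kw=\widehat Ky$ and $w^T\widehat Kw=y^T\widehat Ky$, we obtain \eqref{angle}.
\end{proof}

For irreducible $K$ the bound holds in norm. It is classical that monotonicity of the indefinite form $y^TJy$ along solutions of $y'=-JKy$ leads to contractive solutions of Riccati equations. We combine this idea with the conservation of $z^TJy$, which keeps $y$ away from the null space of $K$.

\begin{thm}\label{irr}
Let $K$ be an irreducible $M$-matrix with $m,n\ge1$, and put $\theta=\theta(\delta,\chi)$, $\widehat\Phi=\Delta_2\Phi\Delta_1^{-1}$ and $\widehat\Psi=\Delta_1\Psi\Delta_2^{-1}$. Then
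\begin{equation}\label{norm}
\|\widehat\Phi\|^2\le\frac{1-\theta}{1+\theta},\qquad \|\widehat\Psi\|^2\le\frac{1-\theta}{1+\theta}.
\end{equation}
If $\delta>0$, then
\begin{equation}\label{inv}
\frac1{4\delta}\le\bigl\|(I_m-\widehat\Phi\widehat\Psi)^{-1}\bigr\|\le\frac1{2\delta}+\frac1{2\chi\sqrt\delta},
\end{equation}
and the same is true of $(I_n-\widehat\Psi\widehat\Phi)^{-1}$.
\end{thm}

\begin{proof}
The minimal solutions for $\widehat K$ are $\widehat\Phi$ and $\widehat\Psi$. So we may assume $K=\widehat K$ and $u=v=z$. The matrices $\Psi$ and $\Phi^T$ are the minimal nonnegative solutions of the equations \eqref{nare} associated with
$$
\begin{bmatrix}A&-B\\-C&D\end{bmatrix}\quad\mbox{and}\quad\begin{bmatrix}A^T&-C^T\\-B^T&D^T\end{bmatrix},
$$
respectively. These are permutationally similar to $K$ and $K^T$. They have the same $\delta$ and $\chi$ as $K$, and drift $-\mu$ when $K$ is singular. For \eqref{norm} it is therefore enough to bound $\|\Phi\|$ when $K$ is nonsingular or $\mu\le0$.

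If $\mu=0$, Theorem \ref{known} gives $\Phi^T\Phi z_1=z_1>0$, so $\|\Phi\|=1$. This is the required bound, since $\theta=0$.

In the remaining cases $R$ is a nonsingular $M$-matrix. Fix $x\in\mathbb R^n$ and let
$$
y(t)=\begin{bmatrix}I_n\\ \Phi\end{bmatrix}e^{-tR}x,\qquad t\ge0 .
$$
Then $y(t)\to0$ as $t\to\infty$, and $y'=-JKy$ by \eqref{nare}. We claim that
\begin{equation}\label{away}
\|Py\|^2\ge\delta\|y\|^2-(1-\delta)\,y^TJy .
\end{equation}
This is clear if $K$ is nonsingular. If $\mu=-\delta<0$, then $(z^TJy)'=-z^TKy=0$, so $z^TJy$ equals its limit $0$. Hence $z^Ty=2z_1^Ty_1$. Since $2\|z_1\|^2=1-\delta$ and $2\|y_1\|^2=\|y\|^2+y^TJy$, we get
$$
(z^Ty)^2\le(1-\delta)\bigl(\|y\|^2+y^TJy\bigr).
$$
Now \eqref{away} follows from $\|Py\|^2=\|y\|^2-(z^Ty)^2$.

Consider $f(t)=y^TJy-\theta\|y\|^2$. By \eqref{angle},
$$
f'=-2y^TKy+2\theta\,y^TJKy\le-2\|Ky\|\bigl(\chi\|Py\|-\theta\|y\|\bigr).
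$$
At any point where $f\le0$, \eqref{away} and \eqref{quad} give
$$
\chi^2\|Py\|^2\ge\chi^2\bigl(\delta-(1-\delta)\theta\bigr)\|y\|^2=\theta^2\|y\|^2,
$$
and hence $f'\le0$. If $f(0)$ were negative, we would therefore have $f(t)\le f(0)$ for all $t\ge0$, contrary to $f(t)\to0$. Thus $f(0)\ge0$, that is,
$$
\|x\|^2-\|\Phi x\|^2\ge\theta\bigl(\|x\|^2+\|\Phi x\|^2\bigr).
$$
This proves \eqref{norm}.

Now let $\delta>0$ and $T=\Phi\Psi$. By \eqref{norm}, $(I-T)^{-1}=\sum_{k\ge0}T^k$ has norm at most $(1+\theta)/(2\theta)$, and \eqref{order} gives the upper bound in \eqref{inv}. Since $(I-T)^{-1}\ge I$, the lower bound needs proof only for singular $K$. In that case Theorem \ref{known} gives $z_2^TT\le z_2^T$ and $d:=z_2-Tz_2\ge0$. If $\mu<0$, part (b) of that theorem yields $z_2^Td=\|z_2\|^2-\|z_1\|^2=\delta$. If $\mu>0$, part (a) yields
$$
z_2^Td=z_2^T\Phi(z_1-\Psi z_2)\le z_1^T(z_1-\Psi z_2)=\|z_1\|^2-\|z_2\|^2=\delta .
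$$
Put $b=\|z_2\|^2\ge(1-\delta)/2$. In both cases
$$
z_2^TT^kz_2=b-\sum_{l=0}^{k-1}z_2^TT^ld\ge\max\{b-k\delta,0\}.
$$
The trapezoidal rule overestimates the integral of the convex function $\max\{b-t\delta,0\}$ over $t\ge0$. Summation over $k$ thus gives
$$
b\,\|(I-T)^{-1}\|\ge z_2^T(I-T)^{-1}z_2\ge\frac b2+\frac{b^2}{2\delta}\ge\frac{b}{4\delta}.
$$
The statement about $\Psi\Phi$ follows by exchanging \eqref{nare} and \eqref{dual}.
\end{proof}

Two more lemmas are needed for reducible $K$. The first is an elementary use of the monotone fixed-point method of \cite{guo01}. For irreducible $K$, its positivity statement is in \cite{guo02}.

\begin{lem}\label{lblock}
Let $K$ be an $M$-matrix for which \eqref{nare} has a nonnegative solution. Then $\Phi$ exists, and $\Phi_{ii}$ is the minimal nonnegative solution of the equation associated with $K_i$. All entries of $\Phi_{ij}$ are positive if $i\preceq j$, and $\Phi_{ij}=0$ otherwise. The same holds for \eqref{dual} and $\Psi$.
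\end{lem}

\begin{proof}
Choose $\omega$ larger than all diagonal entries of $K$, and write \eqref{nare} as
\begin{equation}\label{fix}
2\omega X=B+(\omega I-A)X+X(\omega I-D)+XCX .
\end{equation}
The right side is nonnegative and monotone for $X\ge0$. So the fixed-point iterates starting at $0$ increase, are bounded by every nonnegative solution, and converge to the minimal one. The property that block $(i,j)$ vanishes unless $i\preceq j$ is preserved by sums and products, and the diagonal blocks of such a product are the products of the diagonal blocks. Hence the iterates have this property, and their diagonal blocks are the iterates for the matrices $K_i$.

It remains to show that the $(p_0,p_L)$ entry of $\Phi$ is positive when there is a path $p_0\to\dots\to p_L$ from an $A$-index to a $D$-index. We use \eqref{fix} with $X=\Phi$ and induction on $L$. If $L=1$, the term $B$ is positive in this entry. Let $L\ge2$. The second term is positive there if $p_1$ is an $A$-index, and the third if $p_{L-1}$ is a $D$-index. Otherwise some edge $p_k\to p_{k+1}$ with $1\le k\le L-2$ leads from a $D$-index to an $A$-index, and the fourth term is positive.
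\end{proof}

\begin{lem}\label{lsign}
Let $K$ be an $M$-matrix for which \eqref{nare} and \eqref{dual} have nonnegative solutions. If $K_i$ and $K_j$ are singular, $i\preceq j$ and $i\ne j$, then $\mu_i\mu_j>0$.
\end{lem}

\begin{proof}
Exchanging \eqref{nare} and \eqref{dual} changes the sign of every drift, so it suffices to exclude $\mu_i\le0\le\mu_j$. Suppose that these inequalities hold. Then class $i$ contains an $A$-index and class $j$ contains a $D$-index. Block $(i,j)$ of \eqref{nare} reads
\begin{multline}\label{syl}
(A_{ii}-\Phi_{ii}C_{ii})\Phi_{ij}+\Phi_{ij}(D_{jj}-C_{jj}\Phi_{jj})\\
=B_{ij}+\sum_{k\ne i}(-A_{ik})\Phi_{kj}+\sum_{k\ne j}\Phi_{ik}(-D_{kj})
+\sum_{(k,l)\ne(i,i),(j,j)}\Phi_{ik}C_{kl}\Phi_{lj}.
\end{multline}
Let $u>0$ be a left null vector of $K_i$ and $v>0$ a right null vector of $K_j$. By Lemma \ref{lblock} and Theorem \ref{known},
$$
u_2^T(A_{ii}-\Phi_{ii}C_{ii})=u_2^TA_{ii}-u_1^TC_{ii}=0,\qquad
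(D_{jj}-C_{jj}\Phi_{jj})v_1=0 .
$$
All terms on the right of \eqref{syl} are nonnegative. Multiplying by $u_2^T$ and $v_1$ shows that they all vanish.

Take a shortest path $q_0\to\dots\to q_L$ from class $i$ to class $j$. Its interior vertices lie in neither class. For each class $k$ that it meets, all entries of $\Phi_{ik}$ and $\Phi_{kj}$ are positive. An edge of the path from a $D$-index to an $A$-index would make the last sum in \eqref{syl} nonzero, so there is no such edge. If $q_1$ were an $A$-index, so would be $q_0$, and the first sum would be nonzero. If $q_{L-1}$ were a $D$-index, so would be $q_L$, and the second sum would be nonzero. Thus $q_1$ is a $D$-index and $q_{L-1}$ is an $A$-index, which is possible only for $L=1$. But then $B_{ij}\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{lblock}, $\Phi$ and $\Psi$ exist, and $\Phi\Psi$ is permutationally similar to a block triangular matrix with diagonal blocks $\Phi_{ii}\Psi_{ii}$. Such a block is zero or empty unless $K_i$ is mixed. Applying \eqref{norm} to the mixed blocks proves (i).

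It follows that $I_m-\Phi\Psi$ is an $M$-matrix, and \eqref{norm} also gives $\rho(\Phi_{ii}\Psi_{ii})<1$ unless $K_i$ is critical. If $K_i$ is critical, then $\Phi_{ii}\Psi_{ii}$ is a positive matrix that fixes a positive vector, by Theorem \ref{known}. By Perron's theorem, $1$ is a simple eigenvalue of this block and the others have smaller modulus. The same applies to $\Psi\Phi$. To complete (ii), we must find $c$ independent eigenvectors for the eigenvalue $1$. We use the following form of \eqref{nare}:
\begin{equation}\label{left}
\begin{bmatrix}-\Phi&I_m\end{bmatrix}JK=-(A-\Phi C)\begin{bmatrix}-\Phi&I_m\end{bmatrix}.
\end{equation}

Let $K_j$ be critical, and let $\Lambda$ be the union of the classes $i\ne j$ with $i\preceq j$. By Lemma \ref{lsign}, $K_i$ is nonsingular for all these classes, so the principal submatrix of $K$ on $\Lambda$ is nonsingular. A positive null vector of $K_j$ therefore extends to a null vector $v$ of $K$ that vanishes outside $\Lambda$ and class $j$. Put $d=v_2-\Phi v_1$. Then $(A-\Phi C)d=0$ by \eqref{left}, and $d$ vanishes outside $\Lambda$ by Lemma \ref{lblock} and Theorem \ref{known}(a). The principal submatrix of $A-\Phi C$ on the $A$-indices in $\Lambda$ is block triangular, and its diagonal blocks $A_{ii}-\Phi_{ii}C_{ii}$ are nonsingular by Theorem \ref{known}. Hence $\Phi v_1=v_2$, and by duality $\Psi v_2=v_1$. So $\Phi\Psi v_2=v_2$ and $\Psi\Phi v_1=v_1$. The vectors $v_1$ and $v_2$ are positive on class $j$, which is mixed, and zero on all other critical classes. As $j$ varies we obtain $c$ independent eigenvectors of each product. This proves (ii).

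We now construct the matrices for which equality holds. They are symmetric, so $\widehat K=K$, $\Psi=\Phi^T$ and $\rho(\Phi\Psi)=\|\Phi\|^2$. Write $\theta=\theta(\delta,\chi)$ and $\sigma=\sqrt{1-\chi^2}$. If $\delta=1$, take $m=n=1$, $A=D=1$ and $B=C=\sigma$. Then $\theta=\chi$ and $\Phi=(1-\chi)/\sigma$. If $\chi=1$, take $m=n=1$ and $K=I-zz^T$, where $z_1=\sqrt{(1-\delta)/2}$ and $z_2=\sqrt{(1+\delta)/2}$. Then $\theta=\delta$ and $\Phi=z_1/z_2$. In both cases $K$ has the given parameters and $\Phi^2=(1-\theta)/(1+\theta)$.

Let $\delta,\chi<1$, so that $0<\theta<\delta$ by \eqref{quad}. Take $n=1$ and $m=2$. Choose unit vectors $z,y\in\mathbb R^3$ with
$$
z_1=\sqrt{(1-\delta)/2},\qquad y_1=\sqrt{(1+\theta)/2},\qquad z_2^Ty_2=z_1y_1 .
$$
Since $(1-\delta)(1+\theta)<(1+\delta)(1-\theta)$, this is possible, and $z_2,y_2$ are linearly independent. The vector $w=y-(z^Ty)z$ and the unit vector $Jy$ lie in the plane $z^\perp$, and
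$$
\|w\|^2=1-(1-\delta)(1+\theta)=\theta^2/\chi^2,\qquad w^TJy=\theta .
$$
So the angle between them has cosine $\chi$. The same is true of the angle between $(\sqrt{1-\sigma},\sqrt{1+\sigma})^T$ and its image under ${\rm diag}(1+\sigma,1-\sigma)$. Transferring this map to $z^\perp$ by an isometry, we obtain a symmetric matrix $K$ with eigenvalues $0,1-\sigma,1+\sigma$ such that
$$
Kz=0,\qquad Ky=Kw=\lambda Jy\quad\mbox{for some }\lambda>0 .
$$

After an orthogonal change of the last two coordinates, which preserves all these relations, $A$ is diagonal and $B\ge0$. Then $K$ is a positive semidefinite $Z$-matrix, hence an $M$-matrix. Suppose that an entry of $B$ is zero. The corresponding coordinate vector $e$ satisfies $Ke=ae$, and $a>0$ because $e$ is not a multiple of $z$. Thus $e^Tz=0$, and $ae^Ty=e^TKy=-\lambda e^Ty$ gives $e^Ty=0$. This contradicts the independence of $z_2$ and $y_2$. So $K$ is irreducible and $z>0$. Its drift is $-\delta$, and the minimum in \eqref{chi} is $\sigma^2$, so its parameters are $\delta$ and $\chi$.

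Finally, $JKy=\lambda y$, and \eqref{left} gives $(A-\Phi C+\lambda I)(y_2-\Phi y_1)=0$. Since $A-\Phi C$ is an $M$-matrix, $\Phi=y_2/y_1$. Hence $\|\Phi\|^2=(1-\theta)/(1+\theta)$.
\end{proof}

The equality cases show that the drift alone cannot keep $I_m-\Phi\Psi$ away from singularity: for fixed $\delta$ they have $\rho(\Phi\Psi)\to1$ as $\chi\to0$. On the other hand, for irreducible $K$ with $0<\delta\le\chi^2$, the norm in \eqref{inv} lies between $1/(4\delta)$ and $1/\delta$.

Theorem \ref{main} contains the theorem of Lu and Guo. Indeed, if $K$ is regular, no edge leaves the class of a singular block (see, for example, \cite[Theorem 4]{bimm26}). A left null vector of such a block, padded with zeros, is then a left null vector $u$ of $K$. If the null space of $K$ is spanned by one vector $v$, there is thus exactly one singular block $K_j$. The restriction of $v$ to class $j$ is annihilated by $K_j$, and it is nonzero because the other blocks are nonsingular. Hence $u^Tv\ne0$ and $u_1^Tv_1-u_2^Tv_2=\mu_j\,u^Tv$. So $u_1^Tv_1\ne u_2^Tv_2$ says precisely that $K$ has no critical block.

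Theorem \ref{main} also covers all regular matrices with larger null spaces, as well as matrices that are not regular. For example, let $C=D=I_2$, $A=2I_2$ and
$$
B=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad\mbox{so that}\qquad
\Phi=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\Psi=\begin{bmatrix}1/2&1/4\\0&1/2\end{bmatrix}.
$$
There are two singular blocks, each with drift $1/3$, and an edge joins their classes. So $K$ is not regular. Its null vectors $u=(0,2,0,1)^T$ and $v=(1,0,1,0)^T$ are unique up to scaling and satisfy $u_1^Tv_1=u_2^Tv_2$, and yet $\rho(\Phi\Psi)=1/2$.

We end with the consequences for the alternating-directional doubling algorithm (ADDA) of \cite{wwl12}, which for $\alpha=\beta$ is the algorithm of \cite{glx06}. It starts from
$$
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=\begin{bmatrix}D+\alpha I&-C\\-B&A+\beta I\end{bmatrix}^{-1}
\begin{bmatrix}\beta I-D&C\\B&\alpha I-A\end{bmatrix}
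$$
and continues with
\begin{align*}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k, & G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k, & H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k .
\end{align*}
Our $E_0$ and $F_0$ are the negatives of those in \cite{guo13,lg15}, which does not affect the later iterates. Put
$$
U=(R+\alpha I)^{-1}(\beta I-R),\qquad V=(S+\beta I)^{-1}(\alpha I-S).
$$
In \cite[Theorem 3]{lg15} the convergence rate is bounded by $\rho(U)\rho(V)$. This product equals $1$ as soon as $K$ has singular blocks with drifts of both signs. The next theorem shows that the convergence is quadratic even then. Its proof follows the approach of \cite{gim07,glx06,wwl12}, with Theorem \ref{main} and Lemma \ref{lsign} as the new ingredients.

\begin{thm}\label{adda}
Let $K$ be an $M$-matrix with no critical block for which \eqref{nare} and \eqref{dual} have nonnegative solutions. Let $\alpha,\beta>0$ satisfy $\alpha\ge\max a_{pp}$ and $\beta\ge\max d_{pp}$. Then the ADDA does not break down, and for all $k\ge0$,
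\begin{gather*}
0\le H_k\le H_{k+1}\le\Phi,\qquad 0\le(I-H_kG_k)^{-1}\le(I-\Phi\Psi)^{-1},\\
0\le G_k\le G_{k+1}\le\Psi,\qquad 0\le(I-G_kH_k)^{-1}\le(I-\Psi\Phi)^{-1}.
\end{gather*}
Moreover,
\begin{align*}
\limsup_{k\to\infty}\|\Phi-H_k\|^{1/2^k}&\le\max_{i\preceq j}\rho(V_{ii})\rho(U_{jj})<1,\\
\limsup_{k\to\infty}\|\Psi-G_k\|^{1/2^k}&\le\max_{i\preceq j}\rho(U_{ii})\rho(V_{jj})<1 .
\end{align*}
\end{thm}

\begin{proof}
By Lemma \ref{lblock} and Theorem \ref{known}, $R$ and $S$ are block triangular $Z$-matrices whose diagonal blocks are $M$-matrices. So they are $M$-matrices, and $U,V\ge0$. The four initial matrices are also nonnegative. We show by induction that $E_k,F_k,G_k,H_k$ exist, are nonnegative, and satisfy the standard identities
\begin{equation}\label{id}
\begin{aligned}
E_k+G_k\Phi U^{2^k}&=U^{2^k},&\qquad H_k+F_k\Phi U^{2^k}&=\Phi,\\
F_k+H_k\Psi V^{2^k}&=V^{2^k},& G_k+E_k\Psi V^{2^k}&=\Psi .
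\end{aligned}
\end{equation}
By duality it suffices to check the first line. For $k=0$ it is equivalent to
$$
K\begin{bmatrix}I\\ \Phi\end{bmatrix}(I+U)=\begin{bmatrix}I\\-\Phi\end{bmatrix}(\beta I-\alpha U),
$$
which follows from \eqref{nare} and $R(I+U)=\beta I-\alpha U$.

Assume the assertion for $k$. Then $H_k\le\Phi$ and $G_k\le\Psi$ by \eqref{id}. Since $\rho(\Phi\Psi)<1$ by Theorem \ref{main}, the Neumann series show that the two inverses exist and satisfy the stated bounds. So the next iterates exist and are nonnegative, with $H_{k+1}\ge H_k$ and $G_{k+1}\ge G_k$. Put $W=U^{2^k}$. Solving the equations $W=E_k+G_k\Phi W$ and $\Phi W=H_kW+F_k\Phi W^2$ gives
\begin{align*}
W&=(I-G_kH_k)^{-1}(E_k+G_kF_k\Phi W^2),\\
\Phi W&=(I-H_kG_k)^{-1}(H_kE_k+F_k\Phi W^2).
\end{align*}
Inserting these into the terms $E_kW$ and $F_k\Phi W$ of $W^2=E_kW+G_k\Phi W^2$ and $\Phi=H_k+F_k\Phi W$ completes the induction.

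From \eqref{id} we have $F_k\le V^{2^k}$, and hence
$$
0\le\Phi-H_k\le V^{2^k}\Phi U^{2^k}.
$$
The blocks $(i,j)$ of $U$, $V$ and $\Phi$ vanish unless $i\preceq j$. So each block of the right side is a sum of terms $(V^{2^k})_{ab}\Phi_{bc}(U^{2^k})_{cd}$ with $a\preceq b\preceq c\preceq d$. The first factor is a block of the $2^k$th power of the principal submatrix of $V$ on the classes $i\preceq b$. That submatrix has spectral radius $\max_{i\preceq b}\rho(V_{ii})$. Likewise, the last factor involves only the classes $j$ with $c\preceq j$. Gelfand's formula now gives the estimate for $\Phi-H_k$.

Since $U_{jj}\ge0$, its spectral radius is an eigenvalue, unless the block is empty. It thus equals $(\beta-\lambda)/(\alpha+\lambda)$ for a real eigenvalue $\lambda\ge0$ of $R_{jj}$. Hence $\rho(U_{jj})\le\beta/\alpha$, with equality only if $R_{jj}$ is singular. Similarly $\rho(V_{ii})\le\alpha/\beta$, with equality only if $S_{ii}$ is singular. By Theorem \ref{known}, the product is less than $1$ unless $K_i$ and $K_j$ are singular with $\mu_i\le0\le\mu_j$. For $i=j$ this is excluded because no block is critical, and for $i\preceq j$, $i\ne j$, it is excluded by Lemma \ref{lsign}. The statements for $\Psi-G_k$ follow by duality.
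\end{proof}

The $2$-norm is monotone on nonnegative matrices. So if $K$ in Theorem \ref{adda} is irreducible, then \eqref{inv} and Lemma \ref{lchi} give
$$
\bigl\|\Delta_2(I-H_kG_k)^{-1}\Delta_2^{-1}\bigr\|\le\frac1{2\delta}+\frac1{2\chi\sqrt\delta}\le\frac1{2\delta}+\sqrt{\frac{s}{2\gamma\delta}}
$$
for every $k$, and the same bound holds for $\Delta_1(I-G_kH_k)^{-1}\Delta_1^{-1}$. The inverses in all doubling steps are thus controlled by quantities that can be computed from $K$ before the iteration starts.

\end{document}
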